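# Deterministic Distributed Maximum Matching with a Nearly Linear Dependence on 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic distributed algorithm that finds a matching of size at least $(1-\varepsilon)$ times the maximum in $\varepsilon^{-1}\cdot\log^{O(1)}(\Delta/\varepsilon)\cdot\log^* n$ rounds. It applies to every $n$-vertex graph of maximum degree $\Delta$, bipartite or not, in the model with unbounded messages and unbounded local computation. For edge weights in $[w_{\min},1]$ the same bound holds with $\varepsilon$ replaced by $\varepsilon w_{\min}$.

The algorithm of Even, Medina and Ron takes $\Delta^{O(1/\varepsilon)}+O(\varepsilon^{-2})\log^* n$ rounds, and that of Harris takes $\tilde O(\varepsilon^{-4}\log^2\Delta+\varepsilon^{-1}\log^* n)$ rounds. We reduce the exponent of $1/\varepsilon$ from four to one, which is best possible. We do not improve the dependence on $\Delta$ for constant $\varepsilon$.

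## 1 Introduction

We study how the number of rounds needed to approximate a maximum matching grows with the accuracy. Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta\ge2$. Write $\mathrm{mcm}(G)$ and $\mathrm{mwm}(G)$ for the largest size and the largest weight of a matching. For every $\varepsilon\in(0,1/2]$ we obtain (Theorem 16):

* A deterministic algorithm that finds a matching of size at least $(1-\varepsilon)\,\mathrm{mcm}(G)$ in
$$\varepsilon^{-1}\cdot\log^{O(1)}(\Delta/\varepsilon)\cdot\log^* n\quad\text{rounds.}$$
* For weights in $[w_{\min},1]$, a deterministic algorithm that finds a matching of weight at least $(1-\varepsilon)\,\mathrm{mwm}(G)$ in
$$(\varepsilon w_{\min})^{-1}\cdot\log^{O(1)}\big(\Delta/(\varepsilon w_{\min})\big)\cdot\log^* n\quad\text{rounds.}$$

Among deterministic algorithms that depend on $n$ only through $\log^* n$, the best previous dependence on $\varepsilon$ that we know of is due to Harris [Har19]. Our first bound is smaller than his once $1/\varepsilon$ exceeds a fixed power of $\log\Delta\cdot\log^* n$. For $n^{-1/2}\le\varepsilon\le1/10$, rings require $\Omega(\varepsilon^{-1}\log^* n)$ rounds (Section 7). In that range the bound is therefore tight up to the polylogarithmic factor, whose exponent is large and has not been optimized.

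| Reference | # rounds | Type | Weights |
|---|---|---|---|
| [EMR14] | $\Delta^{O(1/\varepsilon)}+O(\varepsilon^{-2})\log^*n$ | deterministic | unit |
| [Har19] | $\tilde O(\varepsilon^{-4}\log^2\Delta+\varepsilon^{-1}\log^*n)$ | deterministic | arbitrary |
| [Har19] | $\tilde O(\varepsilon^{-3}\log\Delta)$ | in expectation | arbitrary |
| [GG26] | $\mathrm{poly}(1/\varepsilon)\,(\tilde O(\log^{3/2}\Delta)+\sqrt{\log\Delta}\,\log^*n)$ | deterministic | unit |
| Here | $\varepsilon^{-1}\log^{O(1)}(\Delta/\varepsilon)\log^*n$ | deterministic | constant ratio |

*Table 1: $(1-\varepsilon)$-approximation algorithms for general graphs.*

### 1.1 Techniques

#### 1.1.1 Local Simulation of Global Solutions

By the minimax theorem, a local rule with fractional outputs may be designed for a known distribution over inputs. Each edge then outputs the conditional expectation of a global solution given its neighborhood, averaged over a range of $R$ radii. The estimates of two adjacent vertices differ by a martingale transform divided by $R$. Hence they agree up to about $1/R$. We extend this agreement to all odd-set constraints by certifying those constraints with a few flows per vertex.

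#### 1.1.2 Rounding

The main task is to round the fractional solution without violating odd-set constraints. We alternate between mean-zero moves and contractions, and one of three steps always makes progress.

* If many nodes have low degree, we contract them.
* If there are many short cycles, we move along them until odd sets become tight, and contract these sets. This idea comes from the parallel algorithms of Anari and Vazirani [AV18].
* Otherwise, a global random walk in the style of Lovett and Meka [LM12] has many free directions, and we simulate it locally.

#### 1.1.3 Removing Randomness

We replace each random move by its linear part, which stays feasible by a form of the level-one inequality [Tal96]. Linear moves need only a short shared seed. Composing small pseudorandom moves in this way resembles the polarizing walks of [CHHL18]. Finally, we run all seeds in parallel and merge the resulting matchings.

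### 1.2 Related Work

Even, Medina and Ron [EMR14] and Harris [Har19] repeatedly augment along disjoint short paths. Fischer [Fis17] obtained a constant approximation by rounding along paths and cycles, and our merging procedure is of the same kind.

For constant accuracy, Ghaffari and Grunau [GG26] lowered the dependence on $\Delta$, and Bourreau and Brandt [BB26] gave a constant approximation in $O(\log n)$ rounds. Chang and Li [CL23] achieve a nearly linear dependence on $1/\varepsilon$ using randomization and a factor of $\log n$. Cohen and Roghani [CR26] give a local computation algorithm with $\Delta^{O(1/\varepsilon)}$ queries, whose output is integral on bipartite graphs and half-integral in general. Local expectations were used for distributed linear programs in [B+25].

## 2 Preliminaries

### 2.1 Notations

We ignore isolated vertices and let the weights $w$ lie in $[0,1]$. For $C\subseteq V$, $\mathrm{mwm}(C)$ refers to the induced subgraph. The coordinatewise product of vectors is denoted by $\circ$.

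The algorithm has a parameter $\beta$, which is smaller than a suitable absolute constant. We round the weights down to multiples of $\beta$, losing at most $\beta\,\mathrm{mcm}(G)$. Set
$$L=\lceil 2(\Delta+2)^2/\beta\rceil,\qquad k=2\lceil C_0\log^2L\rceil,\qquad \eta=1/(8k),$$
where $C_0$ is a large constant. From now on, *polylog* means $\log^{O(1)}L$, and $\tilde O$ hides such factors. As $\beta$ is small, every polylog quantity below is at most $L$.

We first compute a vertex cover $S$. Give each edge the value $1/\Delta$, and double it as long as both of its ends have load at most $1/2$. After $O(\log\Delta)$ rounds, the vertices of load above $1/2$ form a cover with $|S|\le6\,\mathrm{mcm}(G)$. Negligible losses are measured in units of $\omega=\beta|S|/L$. Note that
$$(\Delta+1)|V|\le(\Delta+1)^2|S|\le L^2\omega. \tag{1}$$

### 2.2 The DistLocal Model

We use the synchronous LOCAL model [Lin92], called DistLocal in [EMR14]. Vertices have distinct $O(\log n)$-bit IDs and know $n$, $\Delta$ and $\varepsilon$. Neither messages nor local computation are restricted.

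An *instance* is an input together with the current states of the vertices. Let $\mathrm{view}_t(u)$ be the part of the instance within distance $t$ of $u$. If $u$ and $v$ are within distance $d$, then $\mathrm{view}_{t+d}(v)$ determines $\mathrm{view}_t(u)$. A *rule* of radius $t$ maps such views to real outputs, and can be executed in $O(t)$ rounds.

For fixed $n,\Delta,\beta$, only finitely many instances can reach any given step of our algorithm. We may therefore choose the rules one step after another, using the following lemma. A *prior* is a distribution over instances.

**Lemma 1.** *Consider a convex set of rules, finitely many instances, and a payoff that is concave in the rule. If every prior admits a rule with positive expected payoff, then a single rule has positive payoff on every instance.*

*Proof.* The vectors dominated by the payoff vector of some rule form a convex set. If this set misses the open positive orthant, then a separating hyperplane yields a prior that violates the hypothesis. ∎

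Under a prior, objects are named by IDs, and a variable attached to an absent object is zero. The views on which we condition are always large enough to reveal the objects involved and the distances between them.

### 2.3 Tools

**Hypergraph matching** [Har19, Theorem 1.1]. In a hypergraph of rank $g$ and maximum degree $d$, an $O(g)$-approximate maximum matching can be found deterministically in $\mathrm{poly}(g,\log d)+O(\log^*n)$ rounds. The last term is the cost of the initial coloring.

**Martingales.** For a martingale $(Z_j)$ with values in $[0,1]$, Doob's maximal inequality gives
$$\mathbb E\max_jZ_j\le\delta+\ln(1/\delta)\,\mathbb EZ_0\qquad(0<\delta<1). \tag{2}$$
By Dubins' inequality, a nonnegative martingale makes $k$ upcrossings of $[z/2,z]$ with probability at most $2^{-k}$. By Burkholder's inequality [Bur79], a transform of a nonnegative martingale by predictable multipliers in $[-1,1]$ ever reaches absolute value $z$ with probability at most $2\,\mathbb EZ_0/z$.

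**Lemma 2.** *Let $\Sigma$ be the sum of a fixed subset of the increments of a nonnegative martingale $(Z_j)$. For every $a>0$,*
$$\Pr\big[|\Sigma|>5ka\text{ and }\max_jZ_j\le a\big]\le2^{-k}\,\mathbb EZ_0/a.$$

*Proof.* After a stopping time $j$, the partial sums move by $4a$ with conditional probability at most $Z_j/(2a)$. While $Z\le a$, this probability is at most $1/2$, and each such move has size at most $5a$. The event requires $k$ successive moves. The first of them has probability at most $\mathbb EZ_0/(2a)$. ∎

### 2.4 Simulation of Seeded Algorithms

A *seeded* algorithm uses polylog random bits in total, shared by all vertices.

**Lemma 3.** *A seeded algorithm that outputs a matching of expected weight $W$ can be made deterministic with $\tilde O(\beta^{-1})\log^*n$ additional rounds. The resulting weight is at least $W-\tilde O(\beta)|S|$.*

*Proof.* Run all seeds in parallel, and merge their matchings along a binary tree of polylog depth.

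To merge $M_1$ and $M_2$, consider the paths and cycles of $M_1\oplus M_2$. In each one that is longer than $1/\beta$, delete a maximal set of edges at pairwise distance more than $1/\beta$. This is a maximal independent set in a graph of bounded growth, so it takes $O(\beta^{-1}\log^*n)$ rounds [SW08]. Keep $M_1\cap M_2$, and on each remaining piece keep the heavier of the two matchings. The resulting weight is at least $\max_iw(M_i)-O(\beta)|S|$. ∎

**Random signs.** Use Linial's algorithm [Lin92] to color the vertices so that any two within distance $R'$ get different colors. Here $R'=\tilde O(1/\beta)$ is a large multiple of every radius used below. This takes $O(R'\log^*n)$ rounds and uses $\Delta^{O(R')}$ colors. Each edge is colored by the color of an endpoint and its port number.

We assign signs $\xi\in\{\pm1\}$ to the colors so that every product of between $1$ and $k$ distinct signs has bias at most $2^{-k^2}$. By [NN93], this needs $O(k^2+\log\log(\#\text{colors}))$ random bits, which is polylog. Multiplying all signs by one more uniform sign makes $\xi$ symmetric.

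A centered random vector $\zeta$ is *regular* if
$$\mathbb E\langle u,\zeta\rangle^k\le(2k)^{k/2}\|u\|_2^k\quad\text{for all }u.$$
Standard Gaussian vectors and independent signs are regular. So is the normalized sum of at most $L$ independent copies of $\xi$, restricted to at most $2^{k/2}$ distinct colors. Indeed, expanding the $k$th power shows that the bias adds at most $2^{-k^2}2^{k^2/2}\|u\|_2^k$ to the bound $k^{k/2}\|u\|_2^k$ for independent signs.

## 3 Networks and Fractional Solutions

### 3.1 Contraction

**Terminology and Notation.** A *network* partitions $V$ into connected *clusters* of diameter $O(1/\beta)$. Some clusters are *retired*, and the others are *nodes*. A node contains at most $1/\beta$ vertices of $S$, and is simulated by one of its vertices, its *host*. Distances and views of nodes refer to their hosts. There is also a virtual *root*.

An *edge* of the network is of one of two kinds. An *inner edge* is an edge of $G$ that joins two nodes, and a *half-edge* joins a node to the root. In addition, every node has one *tolerance edge* to the root. The *initial network* has singleton nodes, all edges of $G$, and one half-edge per vertex.

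A *solution* $(x,r)$ assigns capacities $x\ge0$ to the edges and capacities
$$r(v)\ge L^{-2}+\beta|v\cap S|$$
to the tolerance edges. For a set $T$ of nodes, $E[T]$ is the set of inner edges within $T$. The set $\partial T$ consists of all edges leaving $T$, including tolerance edges, and $c(T)$ is its total capacity. The solution is *feasible* if $c(T)\ge1$ whenever $|T|$ is odd. Define
$$\mathrm{tol}=\sum_vr(v),\qquad\mathrm{exc}=\sum_v(c(v)-1).$$

A *join* is a set of edges and tolerance edges that has odd degree at every node. By the theorem of Edmonds and Johnson [EJ73], a solution is feasible if and only if it dominates the marginals of a random join.

A set of nodes is *small* if it is connected by inner edges and contains at most $2/\beta$ vertices of $S$. A small set has at most $L$ nodes, at most $L$ incident edges of all kinds, and diameter at most $4/\beta$. Every connected set $T$ with $c(T)\le2$ is small.

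For an inner edge $f$ between nodes $u$ and $v$, let $\mathrm{len}(f)$ be the distance between their hosts. Half-edges have length $0$. Since $S$ is a cover, $\mathrm{len}(f)\le3(|u\cap S|+|v\cap S|)$. Therefore
$$\sum_f\mathrm{len}(f)\,x_f\le3\,(|S|+\mathrm{exc}/\beta). \tag{3}$$

For a vertex $a$ in a cluster $C$, let $\ell(a)=\mathrm{mwm}(C)-\mathrm{mwm}(C-a)$. The *gain* of an inner edge $f=ab$ is $\gamma_f=(w_f-\ell(a)-\ell(b))^+\le1$. The *value* of a solution is
$$\mathrm{val}=\sum_{\text{clusters }C}\mathrm{mwm}(C)+\sum_{f\text{ inner}}\gamma_fx_f .$$

A *merge* contracts disjoint connected odd sets of nodes and adds up their tolerances. It may also turn a component with two nodes into a single retired cluster.

**Lemma 4.** *A merge preserves feasibility, and it decreases the value by $O(\mathrm{exc}_{\rm old}+\mathrm{exc}_{\rm new})$.*

*Proof.* Odd sets of the new network correspond to odd sets of the old one, which gives feasibility.

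For a join $J$, let $\mathrm{val}(J)$ and $\mathrm{exc}(J)$ refer to its indicator vector. Let $\mathrm{best}(J)$ be the largest weight of a matching of $G$ whose edges between clusters all lie in $J$. At most $\frac32\mathrm{exc}(J)$ edges of $J$ touch a node of $J$-degree at least $3$. The remaining edges touch distinct clusters, so
$$|\mathrm{best}(J)-\mathrm{val}(J)|\le\tfrac32\,\mathrm{exc}(J).$$
A merge maps $J$ to a join and does not decrease $\mathrm{best}(J)$.

Now take expectations over a random join dominated by the solution. Every node has degree at least $1$ in a join, so the total capacity left unused is at most $\mathrm{exc}_{\rm old}$. The claim follows. ∎

Each merge is followed by a *cleanup*:

1. Retire every node with more than $1/\beta$ vertices of $S$. Its inner edges become half-edges at their other ends.
2. Delete every edge with $x_f<L^{-2}$, and add $x_f$ to the tolerance of its ends.
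3. Truncate $x$ at $1$, and retire every node that has no inner edge.

A cleanup preserves feasibility, does not increase $\mathrm{exc}$, and increases $\mathrm{tol}$ by at most $2\omega$. It decreases the value by $O(\mathrm{exc}+\omega)$, plus $1$ for each node retired in item 1. Over a whole execution there are at most $\beta|S|$ such nodes.

### 3.2 Testing Feasibility by Flows

Fix a feasible *reference* solution $(x,r)$. A set is *critical* if it is connected, odd, and has $c(T)\le10/9$. Let $H_v$ be the network in which all nodes farther than $4/\beta$ from $v$ are identified with the root.

A *test* of $v$ is a triple $(J,e,b)$, where $J$ is a join of $H_v$, $e\in J$, and $b$ is an end of $e$ other than the root. The test *covers* $T$ if $b\in T$, $J\cap\partial T=\{e\}$, and
$$\sum_{f\in J\cap E[T]}\mathrm{len}(f)\le4\sum_{f\in E[T]}\mathrm{len}(f)\,x_f. \tag{4}$$

**Lemma 5.** *In $O(1/\beta)$ rounds, each node $v$ can compute $O(L^5)$ tests and a family $\mathcal T_v$ of critical sets containing $v$, such that each set in $\mathcal T_v$ is covered by one of these tests. Every critical set belongs to some $\mathcal T_v$.*

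*Proof.* Consider the nodes of $H_v$, including the root, to which $v$ can send a unit flow. Choose $L+1$ of them, or all of them if there are fewer. Fix a unit flow to each chosen node and decompose it into simple paths. Let $N_v$ contain every edge that, in one of these flows, is among the first $L$ edges of paths of total weight at least $1/(100L)$. Then $|N_v|=O(L^3)$. Let $\mathcal T_v$ consist of the critical sets $T\ni v$ for which $\partial T\setminus N_v$ has capacity below $0.13$.

Let $T$ be critical. Take a Gomory–Hu tree of the whole network, including the root. Each tree edge of weight below $1$ separates an even set from the root. Hence, after these tree edges are removed, every component that avoids the root is even. As $T$ is odd, some $v\in T$ can send a unit flow to a node outside $T$ or to the root.

This remains true in $H_v$. Since $|T|\le L$, one of the chosen flows of $v$ ends outside $T$. Each of its paths leaves $T$ within $L$ steps, and at most $0.01$ of the flow first leaves through an edge outside $N_v$. So $\partial T\cap N_v$ has capacity at least $0.99$, and $T\in\mathcal T_v$.

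Next fix $T\in\mathcal T_v$, and draw a random join $J$ of $H_v$ dominated by the solution. Then:

* $|J\cap\partial T|\ge3$ with probability at most $1/18$;
* $J$ meets $\partial T\setminus N_v$ with probability below $0.13$;
* (4) fails with probability at most $1/4$.

So, with probability at least $1/2$, some test $(J,e,b)$ with $e\in N_v$ covers $T$. Since $|\mathcal T_v|\le L^{2L}$, some list of $L^2$ joins serves all of $\mathcal T_v$. ∎

For another solution $(y,s)$, define
$$\mathrm{viol}_v(y,s)=\max_{T\in\mathcal T_v}\big(1-c_{y,s}(T)\big)^+,$$
with value $0$ if $\mathcal T_v$ is empty. This function is convex.

*If $y\ge0.9x$ and $s\ge r$, then adding $\mathrm{viol}_v(y,s)$ to every $s(v)$ gives a feasible solution.* Indeed, only critical sets can be violated among the connected odd sets, and every odd set has an odd component. We call this operation a *repair*.

**Flows.** Let $(y,s)$ be feasible and let $(J,e,b)$ be a test. Its *sinks* are the root and the end of $e$ other than $b$. Give the edges of $J\setminus\{e\}$ infinite capacity. A cut between $b$ and the sinks contains $e$, so it either contains a second edge of $J$ or bounds an odd set. Thus there is a unit flow from $b$ to the sinks.

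Decompose this flow into simple paths, and multiply the $i$th arc of each path by $(1-i\delta)^+$. The result is a *$\delta$-flow* $g$ with the following properties.

* **(F1)** Outside $J\setminus\{e\}$, $g$ respects the capacities $(y,s)$. The inflow and the outflow of every node are at most $1$.
* **(F2)** The net outflow is at least $1-\delta$ at $b$, and at least $-\delta$ at every other node that is not a sink.
* **(F3)** The sum of $g$ over all arcs is at most $1/\delta$.

## 4 Local Simulation of Global Solutions

### 4.1 Localization

Let $R=\tilde O(1/\beta)$ be a large multiple of $1/\beta$, to be fixed in Section 6, and let $\beta'=252k/R$.

Draw an instance, with its reference solution $(x,r)$, from a prior. Its edges may also carry independent Gaussian labels, which are then part of the views. Let $(y,s)$ be a random feasible solution, jointly distributed with the instance, such that $0.9x\le y\le2$ and $s\ge r$.

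For a variable $Z$ and a node $u$, write
$$Z^u_t=\mathbb E[Z\mid\mathrm{view}_t(u)],\qquad\bar Z^u=\frac1R\sum_{t=R}^{2R-1}Z^u_t .$$
On views of probability zero, use $x$ and $r$ as the estimates of $y$ and $s$. Choose a node $h(f)$ among the ends of each edge $f$, and set $Y_f=\bar y_f^{\,h(f)}$. Let $y^*_f$ be the maximum of $(y_f)^u_t$ over the ends $u$ of $f$ and $R\le t<2R$.

**Lemma 6.** *Give each node $u$ the tolerance*
$$\bar s(u)^u+\beta'\sum_{f\ni u}\mathrm{len}(f)\,y^*_f .$$
*Then the repair of $Y$ adds a total tolerance of at most $L^{-30}\,\mathbb E|V|$ in expectation. The whole rule has radius $O(R)$.*

*Proof.* Let $\delta=L^{-40}$, and fix a $\delta$-flow of $(y,s)$ for each test. Let $Z$ be the value of one of these flows on an arc between nodes $u$ and $v$, and let $d$ be the length of its edge. Let $Z^*$ be the largest of the estimates $Z^u_t,Z^v_t$. We have
$$\Big|R(\bar Z^u-\bar Z^v)-\sum_{t=R}^{2R-d-1}(Z^u_t-Z^v_{t+d})\Big|\le dZ^*.$$
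Split the sum according to $t\bmod 2d$. Up to sign, each class is a sum of increments of a martingale $Z^u_t,Z^v_{t+d},Z^u_{t+2d},\dots$. Apply Lemma 2 with every power of two $a\in[\delta,1]$. Except with probability $4d\,2^{-k}\,\mathbb EZ/\delta$, we get
$$|\bar Z^u-\bar Z^v|\le21kdZ^*/R+\delta. \tag{5}$$
By (F3) and Lemma 5, the expected number of nodes having a test for which (5) fails on some arc is at most $L^{O(1)}2^{-k}\,\mathbb E|V|$.

Consider any other node $v$, a set $T\in\mathcal T_v$, and a test that covers $T$. At each $u\in T$, the estimates $\bar g^u$ satisfy (F2). On every edge $f$, replace them by $\bar g^{h(f)}$.

We have $Z^*\le y^*_f$ outside $J\setminus\{e\}$, and $Z^*\le1$ on $J\setminus\{e\}$. By (5), (4) and $y_f^*\ge0.9x_f$, the replacement changes the total net outflow of $T$ by at most
$$\frac{42k}R\,(1+5)\sum_{f\text{ incident to }T}\mathrm{len}(f)\,y_f^*+2L\delta .$$
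The first term is covered by the added tolerance.

After the replacement, the arcs within $T$ cancel. By (F1), the arcs leaving $T$ are bounded by $Y$ and $\bar s$. Therefore $\mathrm{viol}_v\le3L\delta$. Since $\mathrm{viol}_v\le1$ always, the lemma follows. ∎

### 4.2 Linearization

In the next lemma the instance is fixed.

**Lemma 7.** *Let $v$ be a node, and let $2^{-k/20}\le\delta\le L^{-2}$. Let $(Y,\tilde s)$ be a random feasible solution with $Y\le2$ and $\tilde s\ge s$, where $s$ is fixed. There is a set $F_v$ of at most $L^6/\delta^2$ edges of $H_v$ with the following property.*

*Let $\zeta$ and $\xi$ be regular vectors indexed by a set $U$, where $\zeta$ is jointly distributed with the solution. Let $t\in[0,1]^U$, and write*
$$\hat Z=\mathbb EZ+\eta\,\langle t\circ\mathbb E[Z\zeta],\xi\rangle .$$
*Then every nonnegative vector $y=y(\xi)$ satisfies*
$$\mathbb E\,\mathrm{viol}_v\big(y,\;s+2\,\mathbb E[\tilde s-s]\big)\le9L\delta+\sum_{f\in F_v}\mathbb E|y_f-\hat Y_f|.$$

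*Proof.* Let $0\le Z\le3$. Hölder's inequality and regularity give
$$\|\mathbb E[Z\zeta]\|_2\le\sqrt{2k}\,3^{1/k}(\mathbb EZ)^{1-1/k}\le2\sqrt{2k}\,(\mathbb EZ+\delta).$$
By Markov's inequality for the $k$th moment, except with probability $(4k\eta)^k=2^{-k}$,
$$-\delta\le\hat Z\le2\,\mathbb EZ+\delta. \tag{6}$$
Note also that the map $Z\mapsto\hat Z$ is linear and fixes constants.

For each test of $v$, take a $\delta$-flow $g$ of $(Y,\tilde s)$. Call an edge or a tolerance edge *heavy* if one of its arcs has $\mathbb Eg\ge\delta$. By (F3), each test has at most $\delta^{-2}$ heavy ones. Let $F_v$ collect the heavy edges of all tests.

At $b$ and at the ends of the heavy edges and heavy tolerance edges, apply (6) to these nonnegative variables:

* the slack in (F2), and the flow on every incident arc;
* $Y_f-g$, on the incident edges that (F1) constrains;
* $Z'=\min(\tilde s(u)-s(u),1)$ and $\min(s(u),1)+Z'-g$, on the tolerance edges that (F1) constrains.

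These are $O(L^6/\delta^2)$ variables, so all of them satisfy (6) except with probability $\delta$. Assume that they do.

Take $T\in\mathcal T_v$ and a test that covers it. Let $T_0$ be the set of nodes of $T$ considered above for this test. Then $b\in T_0$, and the net outflow of $\hat g$ from $T_0$ is at least $1-2L\delta$.

A member of $\partial T_0$ that is not heavy contributes at most $6\delta$ to this outflow. A heavy member lies in $\partial T$, so (F1) constrains it. It contributes at most $\hat Y_f+2\delta$, or at most $s(u)+2\,\mathbb E[\tilde s(u)-s(u)]+3\delta$ if it is a tolerance edge. Hence the violation of $T$ is at most $8L\delta+\sum_{f\in F_v}|y_f-\hat Y_f|$. ∎

## 5 Three Rounding Steps

**Terminology and Notation.** In this section, the reference $(x,r)$ is a feasible solution just after a cleanup. The network has $N$ nodes and $m$ edges. We measure progress by
$$\Phi=\sum_f\big(1+\ln(L^2x_f)\big),\qquad m\le\Phi\le m(1+2\ln L).$$
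A move multiplies each $x_f$ by $1+z_f$, where $|z_f|\le0.1$ and $\mathbb Ez_f=0$. It preserves the expected value, and it decreases $\Phi$ by at least $\frac13\sum_f\mathbb Ez_f^2$ in expectation. Removing an edge afterwards decreases $\Phi$ by at least $0.89$.

A node is *reducible* if it has no half-edge and at most two inner edges. A *bicycle* is a connected subgraph that has more inner edges than nodes, and at most $g=O(\log L)$ edges. We use three quantities:

* $n_2$, the number of reducible nodes;
* $q$, the largest number of edge-disjoint bicycles;
* $D=\big(\min_P\,[\,m-\sum_{T\in P}(|E[T]|+1)\,]\big)^+$, where $P$ ranges over the partitions of the nodes into small odd sets.

**Lemma 8.** *For a suitable $g=O(\log L)$, we have $n_2+gq+D\ge m/15$.*

*Proof.* We first show that a multigraph with $1\le p\le L$ nodes and at least $16p/15$ edges contains a bicycle. Take a minimal nonempty subgraph of this density. It is connected, has minimum degree at least $2$, and has no $15$ consecutive nodes of degree $2$. So each node starts at least $2^{\lfloor t/16\rfloor}$ nonbacktracking walks of length $t$.

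A graph with at most one cycle has only $O(1)$ such walks of a given length between two given nodes. Hence a ball of radius $O(\log L)$ has two edges outside its breadth-first tree. Together with the tree paths to their ends, they form a bicycle.

Now remove the at most $gq$ edges of a largest family of edge-disjoint bicycles. Each small set $T$ then spans fewer than $16|T|/15$ edges. If $T$ is odd, this gives $|E[T]|+1\le1.4|T|$.

Count an inner edge as $1/2$ at each end, and a half-edge as $1$. A reducible node receives at least $1/2$, and any other node receives at least $3/2$. So $N\le\frac23(m+n_2)$, and
$$D\ge m-gq-1.4N\ge m/15-n_2-gq.\qquad∎$$

We give one seeded step for each of the three quantities. Each step preserves feasibility and takes $\tilde O(\beta^{-1})\log^*n$ rounds.

### 5.1 Nodes of Low Degree

**Lemma 9.** *There is a seeded merge that decreases $\Phi$ by $\Omega(n_2)-O(\mathrm{tol}+\mathrm{exc})$ in expectation. It never increases $\Phi$ or $\mathrm{tol}$, and it increases $\mathrm{exc}$ by at most $2\,\mathrm{tol}$.*

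*Proof.* The edges at reducible nodes have total capacity at least $(n_2-\mathrm{tol})/2$. Removing capacity at most $\mathrm{exc}$ turns them into a fractional matching. An approximate maximum matching of these edges therefore gives $\Omega(n_2)-O(\mathrm{tol}+\mathrm{exc})$ disjoint adjacent pairs $(v,u)$ with $v$ reducible.

If a pair is a whole component, merge and retire it. Otherwise, let its *center* be the other neighbor of $v$ if there is one, and another neighbor of $u$ if not. Each pair uses the sign $\xi$ of its edge. A pair is merged into its center if its sign is positive and its center lies in no positive pair. This happens with probability at least $1/5$, and it removes an edge.

All edges of $v$ become internal. So adding the pair to a set that contains its center increases $c$ by at most
$$c(u)+c(v)-2(c(v)-r(v))\le c(u)-1+2r(v).$$
Summing over the pairs bounds the growth of $\mathrm{exc}$. ∎

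### 5.2 Short Cycles

Use hypergraph matching, with rank $g$ and degree $L^{O(g)}$, to find $\Omega(q/g)$ edge-disjoint bicycles. Each of them supports a nonzero vector $\chi_i$ whose entries sum to zero at every node. We call $\chi_i$ a *direction*, and scale it so that $\max_f|\chi_i(f)|/x_f=1$. A direction uses the sign and the host of one of its edges.

**States.** A *state* is a feasible solution $(y(\theta),s)$, where $y(\theta)=x+\sum_i\theta_i\chi_i$, $|\theta_i|\le0.1$ and $s\ge r$. Let $\mathrm{cap}_i=1/20$ if $|\theta_i|\le1/20$, and let $\mathrm{cap}_i=0$ otherwise.

Let $I_v$ be the set of directions that meet an edge of $H_v$, and let $\delta_h=L^{-10-3h}$ for $0\le h=O(\log L)$. Define $A^h_v$ as the set of vectors $a\in\prod_{i\in I_v}[0,\mathrm{cap}_i]$ such that
$$\mathbb E_\xi\,\mathrm{viol}_v\big(y(\theta+a'\circ\xi),s\big)\le\delta_h\quad\text{for all }0\le a'\le a .$$
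This set is convex, is closed downwards, and contains $0$.

A vector $a\ge0$ is *$h$-safe* if every node $v$ has a *witness* $W^v\in A^h_v$ such that $W^v\ge a$ on $I_v$, and $W_i^v=\mathrm{cap}_i$ for all but at most $2^{k/4}$ indices. Let $D_h$ be the maximum of $\sum_ia_i$ over the $h$-safe vectors. It is a function of the state.

**Lemma 10.** *Let $(y(\theta+\Theta),\tilde s)$ be a random state, where $\mathbb E\Theta=0$ and $\Theta_i=0$ whenever $\mathrm{cap}_i=0$. Suppose that $\tilde s\ge s$, and that $\mathbb E[\tilde s(u)-s(u)]\le L\delta_{h+1}$ for all $u$.*

*Let $\zeta$ be a vector of independent signs, or a normalized sum of at most $L$ independent copies of $\xi$. Suppose that $\alpha_i=\mathbb E[\Theta_i\zeta_i]\ge0$, and that $|\mathbb E[\Theta_i\zeta_j]|\le L2^{-k^2}$ for distinct $i,j$ in a common $I_v$. Then $\eta\alpha$ is $h$-safe in the state $(y(\theta),s)$.*

*Proof.* We have $\eta\alpha_i\le\mathrm{cap}_i$, because $|\Theta_i|\le0.2$. Apply Lemma 7 at $v$ with $\delta=\delta_h/L^2$, and let $U$ be the set of directions that meet $F_v$. Then $|U|\le2^{k/4}$. Let $W^v$ equal $\eta\alpha$ on $U$ and $\mathrm{cap}$ elsewhere.

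Given $0\le a'\le W^v$, choose $t\in[0,1]^U$ with $a'_i=t_i\eta\alpha_i$. On $F_v$, the vector $y(\theta+a'\circ\xi)$ differs from $\hat Y$ by at most $|U|L2^{-k^2}$ in each coordinate. Using the tolerance $s$ in place of $s+2\,\mathbb E[\tilde s-s]$ adds at most $2L^2\delta_{h+1}$ to the violation. So the expected violation is at most
$$9\delta_h/L+2\delta_h/L+2^{k/2}L2^{-k^2}\le\delta_h.\qquad∎$$

Taking $\Theta=0$ shows that the zero vector is $h$-safe, so $D_h$ is well defined.

**Lemma 11.** *For some polylog $\Lambda$, there is a rule of radius $\tilde O(1/\beta)$ whose output $a$ belongs to every $A_v^h$ and satisfies $\sum_ia_i\ge D_h/\Lambda-L^{-8}\omega$.*

*Proof.* By Lemma 1 we may fix a prior. Let $a^*$ attain $D_h$, with witnesses $W^v$. Let $\rho=\Theta(g/\beta)$ bound the distance from $v$ to the directions in $I_v$. Set $\delta=L^{-11}$, $p=\lceil2k\ln(1/\delta)\rceil$ and $t_j=(2j+10)\rho$. Define
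$$\bar W^v=\frac1p\sum_{j=1}^p\mathbb E[W^v\mid\mathrm{view}_{t_j-\rho}(v)],\qquad a_i=\min_{v:\,i\in I_v}\bar W^v_i ,$$
using $0$ on views of probability zero. These views determine the convex set $A_v^h$. Hence $\bar W^v\in A^h_v$, and so $a\in A^h_v$.

Let $Z_j=\mathbb E[a^*_i\mid\mathrm{view}_{t_j}(i)]$, and let $\lambda_i$ be the $k$th largest of $Z_1,\dots,Z_p$. Then $\sum_jZ_j\le p\lambda_i+k\max_jZ_j$. Conditioned on the presence of $i$, (2) gives $\mathbb E\lambda_i\ge\mathbb Ea_i^*/2-\delta$.

Call $i$ *bad* if $\lambda_i\ge\delta$ and $a_i<\lambda_i/(4p)$. For a bad $i$, let $v$ attain the minimum, and let $z\in(\lambda_i/2,\lambda_i]$ be a power of two. Consider the martingale of $W^v_i$ along the views
$$\mathrm{view}_{t_1-\rho}(v),\ \mathrm{view}_{t_1}(i),\ \mathrm{view}_{t_2-\rho}(v),\ \dots$$
It is below $z/2$ at every view of $v$, and at least $z$ at $k$ views of $i$.

We bound the probability of this event for fixed $v$, $i$ and $z$. Since $z\le\mathrm{cap}_i$, a first value below $z/2$ means that the event $W_i^v\ne\mathrm{cap}_i$ has conditional probability above $1/2$. This happens with probability at most $2\Pr[W_i^v\ne\mathrm{cap}_i]$. The $k$ upcrossings then have conditional probability at most $2^{-k}$.

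Summing over $v$, $i$ and $z$, the expected number of bad directions is $O(2^{-3k/4}\log L)\,\mathbb E|V|$. Together with (1), this proves the lemma for $\Lambda=8p$. ∎

**Description of the Step.** An *$h$-move* takes the vector $a$ of Lemma 11, adds $a\circ\xi$ to $\theta$ using a fresh copy of $\xi$, and repairs the solution. Let $B$ be the least power of two above $(2\Lambda/\eta)^2$, and let $H=\lceil12\log_2L\rceil$.

1. Start from $(x,r)$. For $h=1,\dots,H$, perform a number of $h$-moves that the seed draws uniformly from $\{0,\dots,B-1\}$.
2. Call an odd set *nearly tight* if $c(T)\le1+L^{-3}$. Contract each connected component of the hypergraph of nearly tight sets.

**Lemma 12.** *Item 2 is a valid merge. In expectation, the step does not increase $\Phi$, decreases it by at least $\Omega(q/g)-\omega$, and increases $\mathrm{tol}$ and $\mathrm{exc}$ by $O(\omega)$.*

*Proof.* We first show that $D_h$ decays. Fix the state at the start of iteration $h$, and imagine performing all $B$ moves, with vectors $a^j$ and signs $\xi^j$. Let
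$$\Theta=\sum_ja^j\circ\xi^j,\qquad\zeta=B^{-1/2}\sum_j\xi^j .$$
Each $\xi^j$ is fresh and centered. So the hypotheses of Lemma 10 hold for $h-1$, with $\alpha=B^{-1/2}\sum_j\mathbb Ea^j$. By Lemma 11 and the uniform choice of the number of moves,
$$D_{h-1}(\text{start})\ge\eta\sqrt B\,\big(\mathbb ED_h(\text{end})/\Lambda-L^{-8}\omega\big).$$
Thus $\mathbb ED_h(\text{end})\le D_{h-1}(\text{start})/2+\Lambda L^{-8}\omega$. Since $D_0\le L^2\omega$, the final state satisfies $\mathbb ED_H\le L^{-7}\omega$.

In the final state, call a direction *free* if its cap is positive and no edge of its support lies within a nearly tight set. Move the free directions independently by $\pm L^{-4}/4$. Recall that $c(T)=\sum_{v\in T}c(v)-2y(E[T])$. So $c$ is unchanged on nearly tight sets, and changes by at most $L^{-3}/2$ on small sets. The solution therefore stays feasible. By Lemma 10, $D_H$ is at least $\eta L^{-4}/4$ times the number of free directions. Hence at most $\omega$ directions are free in expectation.

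Every other direction has $|\theta_i|>1/20$ or loses an edge in item 2. Since $\mathbb E\theta=0$, the bounds on $\Phi$ follow. The repairs add tolerance at most $HB\delta_1|V|\le\omega$ in expectation.

It remains to check item 2. Every tolerance is at least $L^{-2}$, so nearly tight sets are connected. Build a component by adding nearly tight sets one at a time, each meeting the current union $U$ and contributing a new node. We claim that after $j$ sets, $U$ is odd and $c(U)\le1+jL^{-3}$. This keeps $U$ small, and hence $j\le L$.

Let $T$ be the next set. If $|U\cap T|$ were even, then both differences would be odd, and
$$c(U)+c(T)\ge c(U\setminus T)+c(T\setminus U)+2s(U\cap T)\ge2+2L^{-2},$$
a contradiction. So $U\cap T$ and $U\cup T$ are odd. Submodularity gives $c(U\cup T)\le c(U)+c(T)-1$, which proves the claim. Each component is thus small and odd, and its excess is at most $L^{-2}$. ∎

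### 5.3 Few Short Cycles

We begin with a global random walk, which the vertices never execute. Let $\tau=1/(800k)$.

**Lemma 13.** *There is a random feasible solution $(y,s)$, jointly distributed with a standard Gaussian vector $\zeta$ indexed by the edges, such that:*

1. *$|y-x|\le0.1x$, $\mathbb Ey=x$, $s\ge r$, and $\mathbb E\sum_u(s(u)-r(u))\le L^{-30}|V|$;*
2. *$\|\mathbb E[y_f\zeta]\|_1\le L^{O(1)}$ for every edge $f$;*
3. *$\sum_f\mathbb E[y_f\zeta_f]/x_f\ge\sqrt\tau\,D-\omega/4$.*

*Proof.* We run a continuous process for time $\tau$, starting from $(x,r)$. It maintains a feasible solution on a contracted network, whose nodes we call *parts*, together with a lift of this solution to the original network.

*Contraction.* Whenever an odd set $T$ of at least three parts has $c(T)=1$, contract it. Such a set is connected, because tolerances are positive, and hence it is small.

At this moment, take a random join dominated by the solution. It has exactly one member in $\partial T$, and each $e\in\partial T$ occurs with probability equal to its capacity. Let $p_e$ be the conditional mean of the join's restriction to $E[T]$, given $e$. From now on, when the capacity of an edge $e\in\partial T$ changes by $z$, the lift changes $y$ on $E[T]$ by $zp_e$. An increase in the tolerance of $T$ is given in full to each of its members.

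The lift preserves feasibility. To see this, take a random join dominated by the contracted solution, and replace each of its members at $T$ by a set that has odd degree throughout $T$:

* For an edge $e$, use $e$ together with an interior sampled conditionally on $e$.
* For the tolerance edge of $T$, choose among the old tolerance edges and the later increase, in proportion to capacity. Treat an old tolerance edge like an edge $e$. For the increase, use all tolerance edges of the members of $T$.

An odd number of sets is used, so their symmetric difference completes a join. Its marginals are dominated by the lift.

*Motion.* An original edge *stops* when its lifted capacity reaches $0.9x_f$ or $1.1x_f$. An edge of the contracted network *moves* unless it has stopped or one of its end parts contains a stopped edge. Let $A$ be the incidence matrix of the parts and the moving edges, with column $f$ multiplied by $x_f$. Let $\mu=L^{-70}$, let $\mathbf B$ be a standard Brownian motion indexed by the original edges, and set
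$$Q=I-A^\top(AA^\top+\mu I)^{-1}A,\qquad dy_f=x_f\,(Q\,d\mathbf B)_f .$$
Increase the tolerance of each part by the running maximum, since its creation, of the absolute change in the total capacity of its edges. Then single parts remain feasible, and larger odd sets are contracted before they are violated. The coefficients change at most $N+m$ times. Let $(y,s)$ be the final lift, and let $\zeta=\mathbf B_\tau/\sqrt\tau$.

*Bounds.* The singular value decomposition of $A$ shows that $0\preceq Q\preceq I$ and $\|AQ\|_{\rm op}\le\sqrt\mu/2$. It also shows that $\operatorname{tr}Q$ is at least the number of moving edges minus the number of parts. The matrix $AA^\top+\mu I$ is diagonally dominant with margin $\mu$, so each row of $Q$ has $\ell_1$-norm at most $1+2L/\mu$.

Every $y_f$ is a bounded martingale. At most $2N$ parts ever exist. By Doob's inequality, each of them gains expected tolerance at most $\sqrt\mu$, and this gain is lifted to at most $L$ nodes. This proves item 1.

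An edge $f$ within a part has capacity $\sum_e\pi_ey_e$ plus a nonnegative constant, where $e$ ranges over the edges leaving the part and $\pi_e\ge0$. Hence
$$\sum_e\pi_ex_e\le y_f/0.9\le2x_f .$$
So the noise coefficients of any edge $f$ have $\ell_2$-norm at most $2x_f$ and $\ell_1$-norm $L^{O(1)}$. This proves item 2.

It also shows that an edge stops with probability at most $2\exp(-0.01/(8\tau))=2e^{-k}$. A stopped edge prevents at most $L$ edges from moving. Therefore $\mathbb E\operatorname{tr}Q\ge D-2Lme^{-k}$ at all times. The sum in item 3 equals $\tau^{-1/2}\,\mathbb E\int_0^\tau\operatorname{tr}Q$, and item 3 follows. ∎

**Lemma 14.** *There is a seeded move of radius $O(R)$ that decreases $\Phi$ by at least $\big(\eta^2\tau D^2/(3m)-\omega\big)^+$ in expectation. It increases each of $\mathrm{tol}$ and $\mathrm{exc}$ by at most $18\beta'(|S|+\mathrm{exc}/\beta)+\omega$ in expectation.*

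*Proof.* Consider the convex set of seeded rules that always output a feasible solution $(x\circ(1+z),r')$ with $|z|\le0.1$, $\mathbb E_\xi z=0$ and $r'\ge r$. Define
$$\mathrm{corr}=\mathbb E_\xi\sum_f\xi_fz_f,\qquad\mathrm{extra}=\mathbb E_\xi\sum_u\Big(r'(u)-r(u)-3\beta'\sum_{f\ni u}\mathrm{len}(f)\,x_f\Big)^+ .$$
We apply Lemma 1 to the payoff
$$\mathrm{corr}-\eta\sqrt\tau D-L^{10}\,\mathrm{extra}+\omega .$$
A positive payoff implies the lemma. First, $\sum_f\mathbb Ez_f^2\ge\mathrm{corr}^2/m$ by the Cauchy–Schwarz inequality. Second, $\mathrm{corr}\le m$ forces $\mathrm{extra}\le\omega$, and (3) bounds the rest of the added tolerance.

Fix a prior. Apply Lemma 6 to the solutions of Lemma 13, with $\zeta$ as the labels, and let $(Y,\tilde s)$ be the repaired output. For a fixed instance in the support of the prior, this output is a local function of $\zeta$. It satisfies $|Y-x|\le0.1x$, $y^*\le1.1x$ and $\mathbb E_\zeta Y=x$.

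The labels are independent of the instance. Hence the row $\mathbb E_\zeta[Y_f\zeta]$ is an average of rows $\mathbb E[y_f\zeta]$ from Lemma 13, each restricted to the labels in a view. Its $\ell_1$-norm is therefore $L^{O(1)}$. The label $\zeta_f$ is always in the view, so item 3 of Lemma 13 holds for $Y$ on average over the prior.

Let $b_f$ keep the entry $f$ of this row and its $L^{O(1)}$ largest entries in absolute value. By the $\ell_1$ bound, we can ensure that the discarded entries have $\ell_2$-norm at most $L^{-70}$. The rule is:

1. Add to each $x_f$ the amount $\eta\langle b_f,\xi\rangle$, clipped to $[-0.1x_f,0.1x_f]$.
2. Take the tolerance $r+2\,\mathbb E_\zeta[\tilde s-r]$, and repair.

The symmetry of $\xi$ gives $\mathbb E_\xi z=0$. By Bessel's inequality, $\|b_f\|_2\le0.1x_f$. So, by regularity, clipping changes the amount by at most $2^{-k}x_f$ in expectation. Averaged over the prior, $\mathrm{corr}$ is therefore at least $\eta\sqrt\tau D-\omega/2$.

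To bound the repair at $v$, apply Lemma 7 with $\delta=L^{-20}$, $t=\mathbf 1$, and $U$ the union of the supports of $b_f$ for $f\in F_v$. The expected repair at $v$ is at most
$$9L^{-19}+L^{46}\big(\sqrt{2k}\,L^{-70}+2^{-k}\big)\le L^{-18}.$$
Together with Lemmas 6 and 13 and (1), this bounds the average of $\mathrm{extra}$ by that of $L^{-15}\omega$. The expected payoff is positive. ∎

## 6 A DistLocal Rounding Algorithm

**Description of the Algorithm.** The input is a feasible solution on the initial network. Perform a cleanup, and then $K$ stages, where $K$ is polylog. In each stage the seed selects one of the three steps of Section 5, each with probability at least $1/4$. The selected step is executed and followed by a cleanup. Finally, output a maximum weight matching inside every cluster.

**Lemma 15.** *For some polylog $\kappa$, this seeded algorithm takes $\tilde O(\beta^{-1})\log^*n$ rounds and outputs a matching of expected weight at least*
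$$\sum_{f\in E}w_fx_f-\kappa\,(\mathrm{tol}+\mathrm{exc}),$$
*where all quantities refer to the input solution.*

*Proof.* By Lemmas 8, 9, 12 and 14, every stage satisfies
$$\mathbb E\Phi_{\rm new}\le(1-1/\Lambda')\,\Phi+O(\mathrm{tol}+\mathrm{exc}+\omega), \tag{7}$$
where $\Lambda'$ is polylog and does not depend on $R$. Let $K=\lceil3\Lambda'\ln L\rceil$, and choose $R=\Theta(kK^2/\beta)$ so that $18\beta'\le\beta/K^2$.

In expectation, a stage increases $\mathrm{tol}$ by at most $(\beta|S|+\mathrm{exc})/K^2+O(\omega)$. It increases $\mathrm{exc}$ by at most this amount plus $2\,\mathrm{tol}$. Hence the quantity
$$\Psi=\mathrm{tol}+\mathrm{exc}/K+\beta|S|$$
grows by a factor of at most $1+O(1/K)$ per stage in expectation. So $\mathbb E[\mathrm{tol}+\mathrm{exc}]=O(K\Psi_0)$ throughout, where $\Psi_0$ is the initial value of $\Psi$.

The initial value of the solution is $\sum_fw_fx_f$, and moves preserve it in expectation. By Lemma 4 and the bounds for cleanups, the total expected loss is $O(K^2\Psi_0)$. By (7) and (1), the final network has $\mathbb Em\le\mathbb E\Phi=O(K^2\Psi_0)$. The weight of the output is at least $\mathrm{val}-m$.

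Initially $\mathrm{tol}\ge\beta|S|$, so $\Psi_0=O(\mathrm{tol}+\mathrm{exc})$. The lemma holds with $\kappa=O(K^2)$. ∎

## 7 A DistLocal Approximate MCM and MWM Algorithm

**Theorem 16.** *Let $\varepsilon\in(0,1/2]$, and let the edge weights lie in $[0,1]$. There is a deterministic DistLocal algorithm that computes a matching $M$ with*
$$w(M)\ge\mathrm{mwm}(G)-\varepsilon\cdot\mathrm{mcm}(G)$$
*in $\varepsilon^{-1}\log^{O(1)}(\Delta/\varepsilon)\log^*n$ rounds.*

Unit weights give the first result of the introduction. The second follows by replacing $\varepsilon$ with $\varepsilon w_{\min}$, because $\mathrm{mwm}(G)\ge w_{\min}\,\mathrm{mcm}(G)$. The theorem is obtained by iterating the following lemma.

**Lemma 17.** *Given a matching $M$, one can deterministically compute, in $\tilde O(\beta^{-1})\log^*n$ rounds, a matching of weight at least*
$$0.9\,w(M)+0.1\,\mathrm{mwm}(G)-\tilde O(\beta)|S| .$$

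*Proof.* In the initial network, let $x^M$ be the indicator vector of $M$ and of the half-edges of its free vertices. Let $r_0(v)=L^{-2}+\beta|v\cap S|$. We use $(x^M,r_0)$ as the reference solution.

Consider the convex set of rules of radius $O(R)$ that output a feasible solution $(Y,r')$ with $Y\le1$. For a large constant $C_1$, take the payoff
$$\sum_{f\in E}w_fY_f-\kappa(\mathrm{tol}+\mathrm{exc})-0.9\,w(M)-0.1\,\mathrm{mwm}(G)+C_1\kappa\beta|S| .$$

Given a prior, apply Lemma 6 to $y=0.9x^M+0.1x^{M^*}$ and $s=r_0$, where $M^*$ is a maximum weight matching. Conditional expectations preserve the expected weight and the expected total load. Every load of $y$ equals $1$, so $\mathbb E\,\mathrm{exc}=\mathbb E\,\mathrm{tol}$.

Since $S$ is a cover, $\sum_{f\in E}y_f\le|S|$. By (2) with $\delta=L^{-2}$,
$$\mathbb E\sum_{f\in E}y_f^*=O(\log L)\,\mathbb E|S| .$$
As $\beta'\le\beta/K^2$, it follows that $\mathbb E\,\mathrm{tol}=O(\beta)\,\mathbb E|S|$. So the expected payoff is positive.

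By Lemma 1, one rule has positive payoff on every instance. Apply this rule, round its output by Lemma 15, and remove the seed by Lemma 3. ∎

*Proof of Theorem 16.* Start from the empty matching, and apply Lemma 17 $O(\log(1/\beta))$ times. Each application multiplies the gap to the optimum by $0.9$ and adds $\tilde O(\beta)|S|$ to it. The final gap is $\tilde O(\beta)\,\mathrm{mcm}(G)$. Choose $\beta=\varepsilon/(C\log(\Delta/\varepsilon))^{C}$ for a sufficiently large constant $C$. ∎

**Tightness.** A deterministic constant approximation on a ring of $N$ vertices needs $\Omega(\log^*N)$ rounds [CHW08, LW08]. A standard subdivision transfers this bound to accuracy $\varepsilon$.

Let $N$ be even, let $\varepsilon\le1/10$, and let $\ell$ be the largest odd integer that is at most $1/(10\varepsilon)$. Replace each edge of the ring by a path of $\ell$ edges, so that $n=\ell N$. A $(1-\varepsilon)$-approximate matching of the new ring leaves at most $N/10$ vertices free. Select an original edge if the first and last edges of its path are both matched. Each free vertex accounts for at most two uncovered original vertices, so the selected edges form a matching that covers at least $0.8N$ vertices.

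The original ring simulates $t$ rounds of the new one in $t/\ell+O(1)$ rounds. Hence $t=\Omega(\varepsilon^{-1}\log^*n)$ for $\varepsilon\ge n^{-1/2}$.

## 8 Future Work

Our rules come from the minimax theorem, and we do not know how to evaluate them efficiently or with short messages. It also remains open to remove the factor $1/w_{\min}$, and to combine the nearly linear dependence on $1/\varepsilon$ with the dependence on $\Delta$ of [GG26].

## References

* [AV18] N. Anari and V. Vazirani. Planar graph perfect matching is in NC. FOCS 2018.
* [B+25] A. Balliu et al. New limits on distributed quantum advantage: dequantizing linear programs. arXiv:2506.07574.
* [BB26] Y. Bourreau and S. Brandt. Logarithmic-time deterministic distributed maximum matching approximation. arXiv:2612.31829.
* [Bur79] D. Burkholder. A sharp inequality for martingale transforms. Ann. Probab. 7, 1979.
* [CHHL18] E. Chattopadhyay, P. Hatami, K. Hosseini and S. Lovett. Pseudorandom generators from polarizing random walks. CCC 2018.
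* [CHW08] A. Czygrinow, M. Hańćkowiak and W. Wawrzyniak. Fast distributed approximations in planar graphs. DISC 2008.
* [CL23] Y.-J. Chang and Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. PODC 2023.
* [CR26] E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024.
* [EJ73] J. Edmonds and E. Johnson. Matching, Euler tours and the Chinese postman. Math. Programming 5, 1973.
* [EMR14] G. Even, M. Medina and D. Ron. Distributed maximum matching in bounded degree graphs. arXiv:1407.7882; ICDCN 2015.
* [Fis17] M. Fischer. Improved deterministic distributed matching via rounding. DISC 2017.
* [GG26] M. Ghaffari and C. Grunau. Faster deterministic distributed matching: breaking the log-squared barrier. arXiv:2612.31570.
* [Har19] D. Harris. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. FOCS 2019; arXiv:1807.07645.
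* [Lin92] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput. 21, 1992.
* [LM12] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS 2012.
* [LW08] C. Lenzen and R. Wattenhofer. Leveraging Linial's locality limit. DISC 2008.
* [NN93] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. 22, 1993.
* [SW08] J. Schneider and R. Wattenhofer. A log-star distributed maximal independent set algorithm for growth-bounded graphs. PODC 2008.
* [Tal96] M. Talagrand. How much are increasing sets positively correlated? Combinatorica 16, 1996.
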